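# Sharp Non-asymptotic Mixing of SGD with Weight Decay and Many Normalized Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a quantitative form of the Fast Equilibrium Conjecture for discrete stochastic gradient descent (SGD) with learning rate $\eta$ and weight decay $\lambda$. In the basin of a compact manifold of minimizers, the parameter direction approaches an equilibrium exponentially fast in Wasserstein distance, at rate $\Omega(\eta\lambda)$ per step after a delay of $\ln(1+\lambda/\eta)/(4\eta\lambda)$ steps. For $\eta=O(\lambda)$ it then stays within $O((\eta\lambda)^{1/4})$ of the equilibrium for exponentially long. The delay and the exponent $1/4$ are both sharp. For smooth losses and observables, the influence of the initialization falls below every power of $\eta\lambda$. The loss may have any number of separately scale-invariant groups of weights, and the noise only has to satisfy a Lie bracket condition. The upper bounds extend to every deterministic schedule with small effective learning rates.

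## 1 Introduction

A normalization layer makes the loss insensitive to the scale of the weights that feed it. We study such losses under SGD with weight decay (SGD+WD),

$$x_{k+1}=(1-\eta_k\lambda_k)x_k-\eta_k\nabla L_{\xi_k}(x_k),\tag{1}$$

where the $\xi_k$ are independent and uniform on $\{1,\dots,\Xi\}$. An index may stand for a sample or for a minibatch. The schedule is deterministic, with $\eta_k>0$ and $0\le\eta_k\lambda_k<1$. For constant hyperparameters, Li, Lyu and Arora [1] made the following prediction.

**Conjecture 1.1** (Fast Equilibrium Conjecture [1], informal)**.** Within $\widetilde O(1/(\eta\lambda))$ steps, the law of the network output settles at an equilibrium that does not depend on the initialization.

Li, Wang and Yu [2] proved this as an iterated limit, near a compact, connected and analytic manifold of minimizers. They first let $\eta\lambda\to0$ with $\eta=O(\lambda)$ and $\lambda=O(1)$, at a fixed value $T$ of a rescaled time, and then let $T\to\infty$. Li, Wang and Wang [3] removed analyticity and the assumption of a unique basin. They also showed that trajectories stay in their basin for an exponentially long time. To our knowledge, the following question has remained open:

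> *How far from equilibrium is SGD+WD after $k$ steps at given hyperparameters?*

There is also a structural gap. Networks usually normalize several groups of weights separately, and each group can then be rescaled on its own [9]. The hypotheses of [2] fail as soon as there are two groups. The minimizers of unit total norm no longer form a compact set, and the noise, being orthogonal to the radial direction of every group, cannot change the ratios of the norms.

### 1.1 Our Results

Let $\bar x$ denote $x$ with each group normalized, and let $\mathcal W_1$ be the Wasserstein distance. The rescaled time of [2] is

$$T_k=\tfrac12\ln\Big(1+\frac{\eta}{2\lambda}\big(e^{4\eta\lambda k}-1\big)\Big),$$

which we read as $\frac12\ln(1+2\eta^2k)$ when $\lambda=0$.

**Theorem 1.2** (Informal version of Theorem 5.2)**.** *For any number of groups, there is a law $\pi$ on the manifold of minimizers with the following property. For every initialization in the basin, whenever $\eta$ and $\eta\lambda$ are small, and for all $k$,*

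$$\mathcal W_1(\mathrm{Law}(\bar x_k),\pi)\le C\Big(e^{-cT_k}+(\eta\lambda)^{1/4}+e^{-c/\eta}+ke^{-c/\sqrt{\eta\lambda}}\Big).$$

The bound passes to any network output that is Lipschitz in $\bar x$. Our **main contributions** are the following.

1. With any number of groups, the limiting diffusion is an exponential contraction in $\mathcal W_1$ (Theorem 4.1). We need neither analyticity nor a transition density.
2. Discrete SGD+WD satisfies a non-asymptotic mixing bound for every schedule with small effective learning rates (Theorem 5.1). The equilibrium does not depend on the schedule, and the restrictions $\eta=O(\lambda)$ and $\lambda=O(1)$ disappear.
3. The error $(\eta\lambda)^{1/4}$ and the delay $\ln(\lambda/\eta)/(4\eta\lambda)$ cannot be improved (Theorem 5.3).
4. For smooth losses and observables, the error is $O(\sqrt{\eta\lambda})$ when $\eta=O(\lambda)$, and runs from different initializations agree to every order in $\eta\lambda$ (Theorem 5.4).

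## 2 Preliminary

**Notations.** Write $x=(x^1,\dots,x^G)\in\mathbb R^D$, and let $\Omega$ be the set where every $x^g\ne0$. Put $\bar x=(x^g/|x^g|)_g$, a point of a product of spheres $\mathbb S$. Let $L=\frac1\Xi\sum_iL_i$ and

$$\sigma_i=\frac{\nabla L_i-\nabla L}{\sqrt\Xi},\qquad \sigma=(\sigma_1,\dots,\sigma_\Xi),\qquad\Sigma=\sigma\sigma^\top,$$

$$u_g(x)=|x^g|^4,\qquad\beta_g(x)=\sum_i|\sigma_i^g(\bar x)|^2 .$$

Then $\nabla L_{\xi_k}=\nabla L-\sigma\zeta_k$ with $\zeta_k=\sqrt\Xi(\mathbb 1/\Xi-\mathbb 1_{\xi_k})$. Here $\mathbb 1$ is the all-ones vector and $\mathbb 1_\xi$ is a coordinate vector. The $\zeta_k$ are independent, bounded and centered, with identity covariance on $\mathbb 1^\perp$. We write $\partial^mF$ for the $m$-th derivative and $\operatorname{osc}F=\sup F-\inf F$.

**Assumption 2.1.** For some integer $s\ge1$, each $L_i$ is $\mathcal C^{s+4}$ on $\Omega$ and satisfies $L_i(x)=L_i(\bar x)$.

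It follows that $\nabla_gL_i(x)=\nabla_gL_i(\bar x)/|x^g|$ and that this vector is orthogonal to $x^g$. So the iterates stay in $\Omega$, and the gradient flow $\phi_t$ of $L$ preserves every $u_g$.

**Assumption 2.2.** $\Gamma_1\subset\mathbb S$ is a compact connected $\mathcal C^2$ submanifold without boundary. Every point of $\Gamma=\{x\in\Omega:\bar x\in\Gamma_1\}$ is a local minimizer of $L$ at which $\nabla^2L$ has rank $D-\dim\Gamma$.

Nothing is assumed about other critical points. By the implicit function theorem, $\Gamma$ is as smooth as $\nabla L$. Let $\Phi=\lim_{t\to\infty}\phi_t$, and let $U$ be the set where this limit exists and lies in $\Gamma$.

**Lemma 2.3** ([7]; [5, Lemma 4.3]; [2, Lemma 2.7])**.** *The set $U$ is open, and $\phi_t\to\Phi$ locally uniformly on $U$. The map $\Phi$ is $\mathcal C^{s+2}$, with $\partial\Phi\,\nabla L=0$ and $\Phi(\alpha x)=\alpha\Phi(x)$ for $\alpha>0$. For $y\in\Gamma$, $\partial\Phi(y)$ is the orthogonal projection onto $T_y\Gamma$.*

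### 2.1 The Limiting Diffusion

The diffusion identified in [2] is

$$\mathrm dY=b(Y)\,\mathrm dt+f(Y)\,\mathrm dW,\qquad b(y)=-\tfrac12y+\tfrac12\partial^2\Phi(y)[\Sigma(y)],\qquad f=\partial\Phi\,\sigma.\tag{2}$$

Let $Q_t$ be its semigroup. The columns $f_i(y)$ lie in $E_y=T_y\Gamma\cap\ker\partial u(y)$. Put

$$\Gamma_*=\{y\in\Gamma:\ \min\nolimits_{\Gamma_1}\beta_g\le u_g(y)\le\max\nolimits_{\Gamma_1}\beta_g\text{ for all }g\}.$$

**Assumption 2.4.** (a) Every $\beta_g$ is positive on $\Gamma_1$. (b) At each $y\in\Gamma_*$, the $f_i$ and their Lie brackets of length at most $s$ span $E_y$.

For $G=1$, part (b) with $s=1$ is Assumption 5.2 of [2], and general $s$ corresponds to their weaker Assumption F.8. Part (a) then follows from (b) unless $\Gamma_1$ is a point. For $s=1$ we ask for one more derivative of the losses than [2], and for no analyticity.

A *box* is a set $B=\{y\in\Gamma:a_g\le u_g(y)\le a_g'\text{ for all }g\}$ with $0<a_g<\min_{\Gamma_1}\beta_g$ and $a'_g>\max_{\Gamma_1}\beta_g$. A box is diffeomorphic to $\Gamma_1$ times a cube, so its path metric is equivalent to the Euclidean one.

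**Lemma 2.5.** *Started on $\Gamma$, the diffusion (2) stays on $\Gamma$ for all time, and*

$$\mathrm du_g(Y)=2\big(\beta_g(Y)-u_g(Y)\big)\mathrm dt.\tag{3}$$

*Every box is invariant. From any box, $Y$ enters any other box within a deterministic finite time.*

Assumptions 2.1, 2.2 and 2.4 hold from now on. We fix a compact set $K_0\subset U$ of initializations. The positive constants $C,c,h_*$ depend only on the losses, $\Gamma_1$ and $K_0$, and may change from line to line.

## 3 Warm-up: An Exact Rescaling

We use an exact discrete version of the rescaling in [2], in the spirit of the equivalence between schedules in [8]. Set $R_0=1$ and

$$h_k=\frac{\eta_k}{(1-\eta_k\lambda_k)R_k^2},\qquad R_{k+1}=(1-\eta_k\lambda_k)(1+2h_k^2)^{1/4}R_k,\qquad z_k=\frac{x_k}{R_k}.$$

Since $\nabla L_i$ is $(-1)$-homogeneous, (1) becomes

$$z_{k+1}=(1+2h_k^2)^{-1/4}\big(z_k-h_k\nabla L(z_k)+h_k\sigma(z_k)\zeta_k\big),\qquad \bar z_k=\bar x_k.\tag{4}$$

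The schedule now enters only through the deterministic *effective learning rates* $h_k$. The gradient flow runs on the clock $t_k=\sum_{j<k}h_j$, and the diffusion runs on the clock $\tau_k=\sum_{j<k}h_j^2$.

**Lemma 3.1.** *Let $\eta,\lambda$ be constant with $\eta,\eta\lambda\le1/100$. Put $\tilde\eta=\eta/(1-\eta\lambda)$, $q=(1-\eta\lambda)^{-4}$ and $\Lambda_k=\prod_{j<k}(1+2h_j^2)$. Then*

$$\Lambda_k=1+2\tilde\eta^2\sum_{j<k}q^j,\qquad h_k^2=\frac{\tilde\eta^2}{\Lambda_k}+\frac{q-1}2\Big(1-\frac1{\Lambda_k}\Big).$$

*Moreover $4\eta\lambda\le q-1\le6\eta\lambda$, $\ \tau_k\le\ln\Lambda_k\le2\tau_k$, and $\Lambda_k\ge\frac23e^{2T_k}$.*

*Proof.* We have $R_k^4=q^{-k}\Lambda_k$. Hence $h_k^2=\tilde\eta^2q^k/\Lambda_k$ and $\Lambda_{k+1}=\Lambda_k+2\tilde\eta^2q^k$. Both identities follow, using $q^k=1+(q-1)\sum_{j<k}q^j$. The bounds on $q-1$ are elementary. The remaining bounds use $a\le\ln(1+2a)\le2a$ on $[0,1]$ and $q\ge e^{4\eta\lambda}$. ∎

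## 4 Contraction of the Limiting Diffusion

**Challenges.** The norms receive no noise. In [2], analyticity is used to obtain Hörmander's condition in the radial direction when the noise level is not constant. With several groups there are $G$ radial directions, and Hörmander's condition may fail in any of them. The norms cannot be removed by a time change either, because their ratios affect the projection $\partial\Phi$.

**Our Strategy.** We try to reproduce a perturbation of the initial point by a perturbation of the Brownian path. The bracket condition shows that any obstruction involves only the norms. Since $\beta$ does not depend on the norms, (3) forces the obstruction to decay like $e^{-2t}$. This gives a gradient estimate of the type introduced by Hairer and Mattingly [10, 11].

For a box $B$ and a function $F$ on $\Gamma$, define

$$[F]_m=\sup_{y\in B,\ w\in T_y\Gamma,\ |w|=1}\big|\partial^m(F\circ\Phi)(y)[w^{\otimes m}]\big|,\qquad\|F\|_m=\operatorname{osc}_BF+\sum_{l=1}^m[F]_l .$$

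The maps $w\mapsto\Phi(y+w)$ are charts of $\Gamma$. By polarization, $\|F\|_m$ therefore controls all derivatives of $F\circ\Phi$ of orders $1$ to $m$ on $B$.

**Theorem 4.1.** *For every box $B$ there is $c_0>0$ such that*

$$\|Q_tF\|_m\le C_me^{-c_0t}\|F\|_m\qquad(t\ge0).$$

*This holds for $m=1$, and for all $m\ge1$ if the losses are $\mathcal C^\infty$. The constants may depend on $B$. Consequently, for all laws $\mu,\mu'$ on $B$,*

$$\mathcal W_1(\mu Q_t,\mu'Q_t)\le Ce^{-c_0t}\,\mathcal W_1(\mu,\mu').$$

*There is a unique invariant law $\pi_*$ on $B$, and it does not depend on $B$.*

The proof is in Appendix B. We define $\pi$ as the image of $\pi_*$ under $y\mapsto\bar y$.

## 5 Mixing to Equilibrium

The proofs for this section are in Appendices C to E. Let $\mu_{T,x}$ be the law of $\overline{Y(T)}$ when $Y(0)=\Phi(x)$. Define

$$\omega_k=\max_{j<k}e^{-c(\tau_k-\tau_j)}\sqrt{h_j},\qquad p_k=\sum_{j<k}e^{-c/h_j}.$$

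The first quantity measures the recent effective learning rates. The second bounds, up to a constant, the probability of leaving the basin. Both increase when $c$ decreases.

**Theorem 5.1** (Arbitrary schedules)**.** *If $x_0\in K_0$, $k\ge1$ and $\max_{j<k}h_j\le h_*$, then*

$$\mathcal W_1(\mathrm{Law}(\bar x_k),\mu_{\tau_k,x_0})\le C(e^{-ct_k}+\omega_k+p_k),$$

$$\mathcal W_1(\mathrm{Law}(\bar x_k),\pi)\le C(e^{-c\tau_k}+\omega_k+p_k).$$

**Theorem 5.2** (Fast mixing of SGD+WD)**.** *Let $\eta>0$ and $\lambda\ge0$ be constant, with $\eta\le c$ and $\eta\lambda\le c$. For all $x_0\in K_0$ and $k\ge1$,*

$$\mathcal W_1(\mathrm{Law}(\bar x_k),\pi)\le C\Big(e^{-cT_k}+(\eta\lambda)^{1/4}+e^{-c/\eta}+ke^{-c/\sqrt{\eta\lambda}}\Big),$$

*where the last term is zero if $\lambda=0$.*

For $\lambda>0$ and $\delta\le1/2$, the first term is at most $\delta$ once

$$k\ge\frac{\ln(1+\lambda/\eta)+C\ln(1/\delta)}{4\eta\lambda}.$$

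For $\lambda=0$, the direction approaches the same $\pi$ at a polynomial rate in $\eta^2k$, up to an error $Ce^{-c/\eta}$.

These results recover the conclusion of [2, Theorem 5.5]. In that regime $T_k\to T$, $\max_jh_j\to0$ and $\eta^2\lambda^2k\to0$. Lemma 3.1 then gives $\tau_k\to T$, and the first bound of Theorem 5.1 tends to zero. The SDE model of SGD+WD has the same limit $\mu_{T,x_0}$ by [2, Theorem 4.1]. Our Theorem 4.1 shows that this limit is within $Ce^{-cT}$ of $\pi$.

For the lower bounds, let $\kappa=\operatorname{tr}(\nabla^2L\,\Sigma)$. On $\Gamma$, it is positive exactly where some $\sigma_i$ is not tangent to $\Gamma$.

**Theorem 5.3** (Sharpness)**.** *Consider the setting of Theorem 5.2 with $\lambda>0$.*

*(a) Suppose $\kappa(y_*)>0$ at some $y_*\in\Gamma$ with $u(y_*)=\beta(y_*)$. If $\eta\le\lambda$, $T_k\ge C$ and $k\le e^{c/\sqrt{\eta\lambda}}$, then $\mathcal W_1(\mathrm{Law}(\bar x_k),\pi)\ge c(\eta\lambda)^{1/4}$.*

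*(b) Suppose $\dim\Gamma_1\ge1$ and $x_0\in K_0\cap\Gamma$. If $k\le(\ln(\lambda/\eta)-C)/\ln q$, then $\mathcal W_1(\mathrm{Law}(\bar x_k),\pi)\ge c$. Here $\ln q=4\eta\lambda(1+O(\eta\lambda))$.*

For one group, the hypothesis on $\kappa$ in (a) says only that the noise is not everywhere tangent to $\Gamma$.

Part (a) limits how well $\pi$ describes SGD+WD. The next theorem shows that, for smooth observables, the initialization is forgotten to a much higher accuracy.

**Theorem 5.4** (Forgetting to all orders)**.** *Let the losses be $\mathcal C^\infty$, let $F\in\mathcal C^\infty(\mathbb S)$, and let $\varepsilon=\max_{j<k}h_j\le h_*$. For all initializations $x,x'\in K_0$ and every integer $N\ge1$,*

$$|\mathbb E_xF(\bar x_k)-\pi(F)|\le C_F(e^{-c\tau_k}+\varepsilon+p_k),$$

$$|\mathbb E_xF(\bar x_k)-\mathbb E_{x'}F(\bar x_k)|\le C_{F,N}(e^{-c\tau_k}+\varepsilon^N+p_k).$$

*The constants $c$ and $h_*$ do not depend on $F$ or $N$.*

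## 6 An Example

Three samples are enough to satisfy our assumptions on a manifold of any dimension. Take $G\ge2$ groups $x^g=r_g(\cos\alpha_g,\sin\alpha_g)$ and

$$L_i=1-\cos\alpha_G+\sum_{g=1}^G\cos\Big(g\alpha_g+\frac{2\pi i}3\Big),\qquad i=1,2,3.$$

Then $L=1-\cos\alpha_G$, and $\Gamma_1=\{\alpha_G=0\}$ is a torus of dimension $G-1$. We have $\beta_g=g^2/2$, so $g/r_g^2=\sqrt2$ on $\Gamma_*$. With sums over $g<G$, put

$$X_n=\sum g^{2n}\cos(g\alpha_g)\partial_{\alpha_g},\qquad X'=\sum\sin(g\alpha_g)\partial_{\alpha_g},\qquad Z_n=\sum g^{2n+1}\partial_{\alpha_g}.$$

On $\Gamma_*$, the fields $f_i$ have the same real span as $X_0$ and $X'$. Direct computation gives $[X_n,X']=Z_n$ and $[Z_n,X']=X_{n+1}$. The fields $Z_0,\dots,Z_{G-2}$ are independent by the Vandermonde determinant, so Assumption 2.4 holds. Also $\kappa>0$ on $\Gamma$, because $\beta_G>0$. All of Section 5 therefore applies, although $\Sigma$ has rank at most two.

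## 7 Related Work

**Fast Equilibrium Conjecture.** The conjecture, and the description of the fourth power of the norm as a running average of the noise level, are due to [1]. Wang and Wang [4] treated non-degenerate critical points with Gaussian noise. The closest works to ours are [2] and [3]. We take the diffusion (2) and the use of fast controls from [2]. For one group, the removal of analyticity and confinement for exponential times are due to [3].

**Diffusion Approximation.** Limiting diffusions near a manifold of minimizers go back to Katzenberger [6] and were applied to SGD in [5]. Gu et al. [13] proved weak error bounds for them over bounded intervals of the slow time. Uniform-in-time approximations of SGD under convexity assumptions appear in [14, 15].

**Ergodicity and Numerical Analysis.** The passage from a gradient estimate to a Wasserstein spectral gap is the method of [10, 11]. Step 1 of Lemma B.1 is a pathwise form of the classical bracket argument of Malliavin calculus [18]. Coupling blocks of increments through a Wasserstein central limit theorem is a known device in the approximation of SDEs [17], and we use the theorem of Bonis [16]. Theorem 5.4 is a two-time-scale counterpart of the mixing up to negligible terms that Debussche and Faou [12] proved for Euler schemes of elliptic or hypoelliptic SDEs. Its error expansion is in the tradition of Talay and Tubaro [21].

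## 8 Conclusion and Future Work

We have determined the sharp Wasserstein accuracy with which discrete SGD+WD reaches equilibrium inside a basin, for any number of normalized groups. We do not prove the conjecture in total variation, the metric used in [1]; in our setting the law of $\bar x_k$ has finite support. Our constants depend on the loss, and their dependence on the dimension is open. So are the cases of momentum and of singular sets of minimizers.

## A Omitted Proof in Section 2

*Proof of Lemma 2.5.* Let $y\in\Gamma$. The curve $r\mapsto\Phi(y+r\sigma_i(y))$ and the integral curve of $f_i$ through $y$ both lie in $\Gamma$ and have the same initial velocity. The difference of their accelerations, $\partial^2\Phi[\sigma_i,\sigma_i]-\partial f_if_i$, is therefore tangent to $\Gamma$. So is $y$. Hence the Stratonovich drift $f_0=b-\frac12\sum_i\partial f_if_i$ is tangent, and $Y$ stays on $\Gamma$ while it exists.

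By the chain rule, the generator is

$$\mathcal LF(y)=-\tfrac12\partial(F\circ\Phi)(y)[y]+\tfrac12\partial^2(F\circ\Phi)(y)[\Sigma(y)].\tag{5}$$

The function $F=|x^g|^2$ satisfies $F\circ\Phi=F$ and $\partial Ff_i=\partial F\sigma_i=0$. Thus $\mathrm d|Y^g|^2=(-|Y^g|^2+\beta_g/|Y^g|^2)\mathrm dt$, which is (3). Solving this linear equation gives the claims about boxes, and with them global existence. ∎

## B Omitted Proofs in Section 4

The bracket condition is open, so it holds on some box $B_0\subset B$. Until the end of the proof of Theorem 4.1, seminorms refer to $B_0$.

Multiply $b$ and $f$ by a cutoff that is compactly supported in $U$ and equals one near a box larger than $B$. This does not change the process on that box. Let $J_t$ be the derivative of $Y_t$ with respect to the initial point $y$. It is invertible and maps $T_y\Gamma$ onto $T_{Y_t}\Gamma$. For $v\in H=L^2([0,T];\mathbb R^\Xi)$, put

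$$Av=J_T\int_0^TJ_t^{-1}f(Y_t)v_t\,\mathrm dt\in T_{Y_T}\Gamma .$$

### B.1 The Gradient Estimate

**Lemma B.1.** *There is $C_0$ such that, for all $T>0$, $y\in B_0$ and unit $w\in T_y\Gamma$, almost surely*

$$\operatorname{dist}(J_Tw,\operatorname{range}A)\le C_0e^{-2T}.$$

*Proof.* **Step 1.** Let $\mathcal R$ be the span of the vectors $J_t^{-1}f_i(Y_t)$ over all $i$ and $t\le T$. Then $\operatorname{range}A=J_T\mathcal R$.

For a $\mathcal C^2$ vector field $V$, put $Z^V_t=J_t^{-1}V(Y_t)$. By Itô's formula, the covariation of $Z^V$ with $W_i$ is $\int_0^tZ_r^{[f_i,V]}\mathrm dr$. Along a deterministic sequence of partitions, this covariation is almost surely the uniform limit of the sums of products of increments.

On the event that $Z^V$ stays in $\mathcal R$ on $[0,T]$, these sums lie in $\mathcal R$. So does their limit, and so does its derivative $Z^{[f_i,V]}_t$. Induction on the length of the bracket gives, almost surely,

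$$J_t^{-1}E_{Y_t}\subset\mathcal R\qquad\text{for all }t\in[0,T].$$

**Step 2.** Let $p$ be the component of $J_Tw$ orthogonal to $\operatorname{range}A$. The map $N_t=\partial u(Y_t)J_t:T_y\Gamma\to\mathbb R^G$ is onto, with kernel $J_t^{-1}E_{Y_t}$. By Step 1, the linear form $\langle p,J_T\,\cdot\rangle$ vanishes on this kernel. Hence there is a unique $\gamma_t\in\mathbb R^G$ with

$$\langle p,J_T\,\cdot\rangle=\gamma_t^\top N_t\qquad\text{on }T_y\Gamma.\tag{6}$$

Differentiating the integral form of (3) in $y$ gives $\dot N_t=-2N_t+2\partial\beta(Y_t)J_t$. So $N_t$ is $\mathcal C^1$ in $t$, and by surjectivity so is $\gamma_t$. Differentiating (6) in $t$ yields

$$0=(\dot\gamma_t-2\gamma_t)^\top N_t+2\gamma_t^\top\partial\beta(Y_t)J_t .$$

Evaluate this at $J_t^{-1}n$, where $n$ is a combination of the radial vectors $(0,\dots,Y_t^g,\dots,0)$. Scale invariance gives $\partial\beta\,n=0$, while $\partial u\,n$ ranges over $\mathbb R^G$. Thus $\gamma_t=e^{2t}\gamma_0$.

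Evaluating (6) at $t=T$ on the same vectors gives $|\gamma_T|\le C|p|$, with $C$ depending only on $B_0$. Therefore $|p|^2=\gamma_0^\top N_0w\le C_0e^{-2T}|p|$. ∎

Fix $T$ with $C_0e^{-2T}\le1/8$.

**Lemma B.2.** *For $m$ as in Theorem 4.1, $[Q_TF]_m\le4^{-m}[F]_m+C_m\|F\|_{m-1}$.*

*Proof.* Call a random $v\in H$ *elementary* if it is a finite combination of fixed elements of $H$ whose coefficients are $\mathcal C_b^\infty$ functions of finitely many Wiener integrals.

Fix $(y,w)$. For $r>0$, the control $v_r=A^*(AA^*+r)^{-1}J_Tw$ has all moments. As $r\to0$, $Av_r$ converges to the projection of $J_Tw$ onto $\operatorname{range}A$, and it is dominated by $|J_Tw|$. Elementary controls are dense in $L^{2m}$, and $\|A\|\in L^{2m}$. By Lemma B.1, there is thus an elementary $v$ such that

$$\rho=J_Tw-Av\quad\text{satisfies}\quad\mathbb E|\rho|^m<4^{-m}.$$

For fixed $v$, this moment is continuous in $(y,w)$. By compactness, finitely many elementary controls serve all $(y,w)$.

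Subtract a constant from $F$ so that $\sup_{B_0}|F|\le\operatorname{osc}_{B_0}F$, and write $\tilde F=F\circ\Phi$. The chain rule gives

$$\partial^m((Q_TF)\circ\Phi)(y)[w^{\otimes m}]=\mathbb E\,\partial^m\tilde F(Y_T)[(J_Tw)^{\otimes m}]+O(\|F\|_{m-1}).$$

Put $Z=\sum_{l=0}^{m-1}\rho^{\otimes l}\otimes(J_Tw)^{\otimes(m-1-l)}$. By symmetry of $\partial^m\tilde F$, the expectation equals

$$\mathbb E\,\partial^m\tilde F(Y_T)[\rho^{\otimes m}]+\mathbb E\,\partial^m\tilde F(Y_T)[Av\otimes Z].$$

The first term is at most $4^{-m}[F]_m$ in absolute value, since $\rho$ is tangent to $\Gamma$. In the second, $Av$ is the Malliavin derivative $\mathcal D_vY_T$. Integration by parts (Appendix F) turns this term into

$$\mathbb E\,\partial^{m-1}\tilde F(Y_T)[\delta(v)Z-\mathcal D_vZ]=O(\|F\|_{m-1}).$$

For $m=1$ we have $Z=1$, so only first derivatives of the coefficients are used. ∎

### B.2 Accessibility and the Spectral Gap

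**Lemma B.3.** *Let $y_*\in\Gamma$ satisfy $u(y_*)=\beta(y_*)$, and let $O$ be an open neighborhood of $y_*$. For every sufficiently large $t$, $\inf_{y\in B_0}\mathbb P_y(Y_t\in O)>0$.*

*Proof.* Consider the control system $\dot\psi=f_0(\psi)+f(\psi)v$ with $\psi(0)=y$. Since $\partial u\,f=0$, its solutions satisfy (3) and stay in $B_0$.

Each level set of $u$ in $B_0$ is diffeomorphic to $\Gamma_1$ and hence connected. By Chow's theorem, the system without $f_0$ can join any two of its points. Speeding up such a control makes the effect of $f_0$ arbitrarily small. So we can bring $\bar\psi$ arbitrarily close to $\bar y_*$ in an arbitrarily short time.

Divide $[0,t]$ into intervals of length $\delta$. In each, spend time at most $\delta^2$ bringing $\bar\psi$ within $\delta$ of $\bar y_*$, and then set $v=0$. Then $|\bar\psi-\bar y_*|\le C\delta$ at time $t$ and outside a set of times of measure at most $t\delta$. By (3),

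$$|\psi(t)-y_*|\le C\big(e^{-2t}+(1+t)\delta\big).$$

Take $t$ large and then $\delta$ small. The support theorem gives $\mathbb P_y(Y_t\in O)>0$. This probability is lower semicontinuous in $y$, and $B_0$ is compact. ∎

*Proof of Theorem 4.1.* The semigroup does not increase oscillation. Iterating Lemma B.2 therefore gives

$$[Q_{nT}F]_1\le\tfrac14[F]_1+2C_1\operatorname{osc}F\qquad(n\ge1).$$

Choose $O$ in Lemma B.3 so small that $\operatorname{osc}_{O\cap B_0}F\le[F]_1/(16C_1)$ for all $F$. For some $t=nT$ and $p\in(0,1)$, each transition law dominates $p$ times a probability measure on $O\cap B_0$. Hence

$$\operatorname{osc}Q_tF\le(1-p)\operatorname{osc}F+\frac p{16C_1}[F]_1 .$$

By these two inequalities, $Q_t$ contracts the seminorm $\operatorname{osc}F+\frac p{4C_1}[F]_1$ by the factor $1-p/2$. The semigroup is bounded in $\|\cdot\|_m$ over bounded times, so the case $m=1$ follows on $B_0$.

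Decrease $c_0$ so that $e^{-c_0T}\ge1/2$. If the claim holds for $m-1$, then Lemma B.2 gives

$$[Q_{(n+1)T}F]_m\le4^{-m}[Q_{nT}F]_m+C_m'e^{-c_0nT}\|F\|_{m-1}.$$

Iteration proves the claim for $m$ with the same $c_0$. The estimates extend to $B$, because the process moves from $B$ into $B_0$ within a fixed time.

Kantorovich duality, with smooth 1-Lipschitz test functions, gives the Wasserstein bound. The contraction principle gives a unique invariant law on each box. Any two boxes lie in a third, so these laws coincide. ∎

By Lemma B.3, every $y_*\in\Gamma$ with $u(y_*)=\beta(y_*)$ lies in the support of $\pi_*$. In particular, $\pi$ has support $\Gamma_1$.

## C Proofs of Theorems 5.1 and 5.2

Throughout, $h_j\le h_*\le1$ and $\mathcal F_j$ is generated by $\xi_0,\dots,\xi_{j-1}$. Put $\ell=L-L_*$, where $L_*$ is the constant value of $L$ on $\Gamma$. On $U\setminus\Gamma$, both $\ell$ and $|\nabla L|$ are positive.

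Suppose consecutive indices carry weights of size at most $\rho$. To *cut them at level $\rho$* means to split them greedily into consecutive blocks of weight in $[\rho,2\rho]$, followed by at most one lighter block.

### C.1 Confinement

**Lemma C.1.** *Let $V_j$ be adapted with $V_0\le0$, let $\nu'$ be a stopping time, and let $a_j\in(0,1/(8M)]$ be deterministic. Suppose that on $\{j<\nu'\}$ we have $|V_{j+1}-V_j|\le Ma_j$. Suppose also that on $\{j<\nu',V_j>0\}$ we have $\mathbb E[V_{j+1}-V_j\mid\mathcal F_j]\le-\gamma a_j$, where $\gamma>0$. Then*

$$\mathbb P(\nu'\le k,\ V_{\nu'}\ge1)\le\sum_{j<k}e^{-c(M,\gamma)/a_j}.$$

*Proof.* Cut $[0,k)$ at level $\rho=1/(8M)$, with weights $a_j$. On the event in question, let $i<\nu'$ be the last index with $V_i\le0$. The steps $i+1,\dots,\nu'-1$ raise $V$ by at least $7/8$. They consist of full blocks and at most two other pieces, and these pieces contribute at most $1/2$.

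So some full block $I$ among these steps has a positive increment. On $I$, the martingale differences of $V_{j\wedge\nu'}$ then sum to at least $\gamma\rho$. Since $\sum_Ia_j^2\le2\rho\max_Ia_j$, Azuma's inequality bounds the probability of this by $\exp(-c/\max_Ia_j)$. Sum over the blocks. ∎

**Lemma C.2.** *There is a compact set $K$ with $K_0\subset K\subset U$ such that $\nu=\min\{j:z_j\notin K\}$ satisfies $\mathbb P(\nu\le k)\le Cp_k$.*

*Proof.* Choose $a,a'>0$ such that $4a\le u_g\le a'/4$ on $K_0$, $\beta_g\ge5a$ on $\Gamma_1$, and $|\nabla L_i|^2\le a'/4$ on $\mathbb S$. Write $d(x)=\operatorname{dist}(\bar x,\Gamma_1)$. For small $r$, the compact set

$$\mathcal N=\{d\le r,\ a\le u_g\le a'\text{ for all }g\}$$

lies in $U$, and $\beta_g\ge4a$ on it. Choose $\ell_0>0$ with $\ell\ge4\ell_0$ on $\mathcal N\cap\{d\ge r/2\}$. Put

$$O_1=\{d<r/2,\ \ell<\ell_0,\ 3a<u_g<a'/3\text{ for all }g\},$$

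$$O_2=\{d<r/2,\ \ell<2\ell_0,\ 2a<u_g<a'/2\text{ for all }g\}.$$

**Step 1: descent.** Choose $S$ with $\phi_{[S,S+1]}(K_0)\subset O_1$. Choose $\delta>0$ such that the closed $\delta$-neighborhood of this set lies in $O_1$, and the closed $\delta$-neighborhood $K_1$ of $\phi_{[0,S+1]}(K_0)$ lies in $U$. Let $k_0$ be the first index with $t_{k_0}\ge S$, and put

$$\mathcal M_j=\sum_{l<j}h_l\sigma(z_l)\zeta_l1_{\{z_l\in K_1\}}.$$

If $j\le k_0$ and $z_0,\dots,z_{j-1}\in K_1$, then (4) and Gronwall's inequality give

$$|z_j-\phi_{t_j}(x_0)|\le C\big(h_*+\max_{i\le j}|\mathcal M_i|\big).$$

The sum of $h_j^2$ over $j<k\wedge k_0$ is at most $(S+1)\max_{j<k}h_j$. By the maximal Azuma inequality, outside an event of probability $Cp_k$ the right side is at most $\delta$ for all $j\le k\wedge k_0$. The iterates then stay in $K_1$ up to that time, and $z_{k_0}\in O_1$ if $k_0\le k$.

**Step 2: trapping.** Start from $z_{k_0}\in O_1$, and let $\nu'$ be the next exit time from $O_2$. Steps have size $O(h_*)$, so $z_{\nu'}\in\mathcal N$ and $\ell(z_{\nu'})<4\ell_0$. This forces $d(z_{\nu'})<r/2$. Hence one of the functions

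$$\ell/\ell_0-1,\qquad3-u_g/a,\qquad6u_g/a'-2\tag{7}$$

is at least $1$ at time $\nu'$. All of them are negative at time $k_0$.

In $O_2$, the increment of $\ell$ is $O(h_j)$, with conditional mean $-h_j|\nabla L|^2+O(h_j^2)$. This mean is at most $-ch_j$ where $\ell>\ell_0$. By orthogonality,

$$u_g(z_{j+1})-u_g(z_j)=2h_j^2\big(|\nabla_gL_{\xi_j}(\bar z_j)|^2-u_g(z_j)\big)+O(h_j^4).$$

The conditional mean of the squared gradient here lies in $[4a,a'/4]$. So Lemma C.1 applies to the first function in (7) with $a_j=h_j$, and to the others with $a_j=h_j^2$. Take $K=K_1\cup\mathcal N$. ∎

Fix a compact neighborhood $K^+\subset U$ of $K$ and a box $B\supset\Phi(K^+)$. For small $h_*$, all steps from $K$ stay in $K^+$, as do the segments used in the Taylor expansions below. Assumption 2.2 near $\Gamma$, and compactness away from $\Gamma$, give

$$\ell(x)\asymp|\nabla L(x)|^2\asymp|x-\Phi(x)|^2\asymp d(x)^2\qquad\text{on }K^+.\tag{8}$$

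On $\{j<\nu\}$, scale invariance and Taylor's formula give

$$\mathbb E[\ell(z_{j+1})\mid\mathcal F_j]=\ell(z_j)-h_j|\nabla L(z_j)|^2+\tfrac12h_j^2\kappa(z_j)+O\big(h_j^2\ell(z_j)+h_j^3\big).\tag{9}$$

Thus $v_j=\mathbb E[\ell(z_j)1_{\{j<\nu\}}]$ is bounded and satisfies, for some $c_2>0$,

$$v_{j+1}\le(1-c_2h_j)v_j+Ch_j^2.\tag{10}$$

### C.2 Coupling with the Diffusion

Let $y_j=\Phi(z_{j\wedge\nu})\in B$.

**Lemma C.3.** *Let $j_0<j_1\le k$ satisfy $\tau_{j_1}-\tau_{j_0}\le2$, and put $\varepsilon=\max_{j_0\le j<j_1}h_j$. Then*

$$\mathcal W_1\big(\mathrm{Law}(y_{j_1}),\mathrm{Law}(y_{j_0})Q_{\tau_{j_1}-\tau_{j_0}}\big)\le C\sqrt\theta,\qquad\text{where }\theta=\varepsilon+\mathbb P(\nu\le k).$$

*Proof.* Apply $\Phi$ to (4), and use homogeneity and $\partial\Phi\nabla L=0$. For $j<\nu$, with all derivatives evaluated at $z_j$,

$$y_{j+1}-y_j=h_j\partial\Phi\,\sigma\zeta_j+\tfrac12h_j^2\big(-y_j+\partial^2\Phi[\nabla L_{\xi_j},\nabla L_{\xi_j}]\big)+O(h_j^3).$$

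By (8) we can therefore write, for every $j$,

$$y_{j+1}-y_j=h_j^2\big(b(y_j)+r_j\big)+h_j\big(f(y_j)\zeta_j+m_j\big).\tag{11}$$

Here $r_j$ is $\mathcal F_j$-measurable, $\mathbb E[m_j\mid\mathcal F_j]=0$, and

$$|r_j|^2+|m_j|^2\le C\big(\ell(z_j)1_{\{j<\nu\}}+h_j^2+1_{\{j\ge\nu\}}\big).$$

Summing (10) over $[j_0,j_1)$ gives $\sum h_jv_j\le C$. Consequently

$$\sum_{j_0\le j<j_1}h_j^2\,\mathbb E(|r_j|^2+|m_j|^2)\le C\theta.\tag{12}$$

Cut $[j_0,j_1)$ at level $\varepsilon$, with weights $h_j^2$. This gives at most $2/\varepsilon+1$ blocks $I$, each of weight $|I|\le2\varepsilon$. By Lemma F.1, we can couple $S_I=\sum_Ih_j\zeta_j$ with a Gaussian vector $W_I$ of the same covariance so that $\mathbb E|S_I-W_I|^2\le C\varepsilon^2$. Do this independently for different blocks and independently of $\mathcal F_{j_0}$.

Fill in Brownian bridges to obtain a Brownian motion in $\mathbb 1^\perp$ with increments $W_I$. Since $f\mathbb 1=0$, it drives a solution $Y$ of (2) with $Y(\tau_{j_0})=y_{j_0}$.

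For a block $I=[i,i')$, (11) gives

$$y_{i'}-y_i=|I|\,b(y_i)+f(y_i)W_I+\alpha_I+\mu_I,\tag{13}$$

where

$$\alpha_I=\sum_Ih_j^2\big(b(y_j)-b(y_i)+r_j\big),$$

$$\mu_I=\sum_Ih_j\big((f(y_j)-f(y_i))\zeta_j+m_j\big)+f(y_i)(S_I-W_I).$$

The term $\mu_I$ is centered given $\mathcal F_{j_0}$ and the earlier blocks. Within a block, $\mathbb E|y_j-y_i|^2\le C\varepsilon$. By (12) and the coupling bound,

$$\mathbb E\Big(\sum_I|\alpha_I|\Big)^2+\sum_I\mathbb E|\mu_I|^2\le C\theta.$$

The diffusion satisfies (13) with $Y(\tau_i)$ in place of $y_i$. Its error terms are the integrals of $b(Y)-b(Y(\tau_i))$ against $\mathrm dt$ and of $f(Y)-f(Y(\tau_i))$ against $\mathrm dW$. They obey the same bound.

Let $e_n$ be the mean squared distance between the two processes at the start of the $n$-th block $I_n$, including the final endpoint. Subtract the two recursions. Apply Cauchy–Schwarz to the drift terms and orthogonality to the centered terms. Since $b$ and $f$ are Lipschitz on $B$,

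$$e_n\le C\theta+C\sum_{n'<n}|I_{n'}|e_{n'}.$$

Gronwall's inequality gives $e_n\le C\theta$. ∎

### C.3 Proofs of the Upper Bounds

*Proof of Theorem 5.1.* Cut $[0,k)$ at level $1$, with weights $h_j^2$. Let the $n$-th window end at $k_n$ and have largest step $\varepsilon_n$. Telescope over the windows. Lemma C.3 bounds the error made in each window, and Theorem 4.1 propagates it to time $\tau_k$. With $Y(0)=\Phi(x_0)$, we get

$$\mathcal W_1\big(\mathrm{Law}(y_k),\mathrm{Law}(Y(\tau_k))\big)\le C\sum_ne^{-c_0(\tau_k-\tau_{k_n})}\Big(\sqrt{\varepsilon_n}+\sqrt{\mathbb P(\nu\le k)}\Big).$$

Take $c\le\min(c_0/2,c_2/4)$ in the definition of $\omega_k$. Then $\sqrt{\varepsilon_n}\le C\omega_ke^{c_0(\tau_k-\tau_{k_n})/2}$. The square root of $p_k$ is at most $p_k$ with $c$ halved. So the sum is at most $C(\omega_k+p_k)$.

Next, $h_j\le\omega_k^2e^{c_2(t_k-t_j)/2}$ for $j<k$. Iterating (10) gives

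$$v_k\le Ce^{-c_2t_k}+C\sum_{j<k}h_j^2e^{-c_2(t_k-t_{j+1})}\le C(e^{-c_2t_k}+\omega_k^2).$$

By (8), $\mathbb E|z_{k\wedge\nu}-y_k|\le C(\sqrt{v_k}+p_k)$. Therefore

$$\mathcal W_1\big(\mathrm{Law}(z_{k\wedge\nu}),\mathrm{Law}(Y(\tau_k))\big)\le C(e^{-ct_k}+\omega_k+p_k).\tag{14}$$

The map $x\mapsto\bar x$ is bounded, and it is Lipschitz on $K^+\cup B$. Also $\bar x_k=\bar z_{k\wedge\nu}$ unless $\nu<k$. This proves the first bound. The second follows from Theorem 4.1 and $t_k\ge\tau_k$. ∎

*Proof of Theorem 5.2.* Lemma 3.1 gives $\tau_k\ge T_k-1$ and $h_j^2\le\tilde\eta^2e^{-\tau_j}+3\eta\lambda$. So Theorem 5.1 applies, and for $c\le1/4$ we have $\omega_k\le e^{-c\tau_k}+C(\eta\lambda)^{1/4}$.

It remains to bound $p_k$. The indices with $h_j^2\le6\eta\lambda$ contribute at most $ke^{-c/\sqrt{6\eta\lambda}}$. Every other index has $h_j^2\le2\tilde\eta^2e^{-\tau_j}$, so

$$e^{-c/h_j}\le Ch_j^4e^{-c/(2h_j)}\le Ce^{-c'/\eta}h_j^2e^{-\tau_j}.$$

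Since $\sum_jh_j^2e^{-\tau_j}\le C$, these indices contribute at most $Ce^{-c'/\eta}$. ∎

## D Proof of Theorem 5.3

**(a)** Put $\varepsilon=\sqrt{\eta\lambda}$ and $n=\lceil1/\varepsilon\rceil$. By Lemma 3.1, $h_j\le2\varepsilon$ for all $j$, and $h_j\ge\varepsilon$ once $\Lambda_j\ge2$. Since $T_k$ is large, we have $k\ge n$ and $\tau_{k-n}\ge T_k-2$. The upper bound on $k$ gives $p_k+\mathbb P(\nu\le k)\le\varepsilon^3$ for small $\varepsilon$.

The function $\kappa$ is nonnegative on $\Gamma$ and positive at a point of the support of $\pi_*$. Hence $\pi_*(\kappa)>0$. It is also Lipschitz on $K^+\cup B$. By (14) and Theorem 4.1,

$$\mathbb E[\kappa(z_j)1_{\{j<\nu\}}]\ge\pi_*(\kappa)/2\qquad(k-n\le j<k).$$

For these $j$, (8) and (9) give $v_{j+1}\ge(1-C\varepsilon)v_j+c\varepsilon^2$. Iterating $n$ times gives $v_k\ge c\varepsilon$.

On $\{j<\nu\}$, the conditional variance of $\ell(z_{j+1})$ is at most $C(h_j^2\ell(z_j)+h_j^4)$. Together with (9) and Young's inequality, this gives

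$$\mathbb E[\ell(z_{j+1})^2\mid\mathcal F_j]\le(1-ch_j)\ell(z_j)^2+Ch_j^3.$$

Let $X=\ell(z_k)1_{\{k<\nu\}}$. Since $t_k\ge\tau_k/(2\varepsilon)$, iteration yields $\mathbb EX^2\le C\varepsilon^2$. By Hölder's inequality,

$$\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge c\sqrt\varepsilon .$$

By (8), $\mathbb E\operatorname{dist}(\bar x_k,\Gamma_1)\ge c\sqrt\varepsilon$. The distance to $\Gamma_1$ is 1-Lipschitz and vanishes on the support of $\pi$, which proves (a).

**(b)** Lemma 3.1 gives $\tau_k\le\Lambda_k-1\le(\eta/\lambda)q^k$. By the choice of $C$ in the statement, this is as small as we wish.

Since $v_0=0$, (10) gives $v_k\le C\tau_k$. By (11), $\mathbb E|y_k-y_0|^2\le C\tau_k$. Also $p_k\le C\tau_k$. Hence $\mathbb E|\bar x_k-\bar x_0|\le C\sqrt{\tau_k}$. The support of $\pi$ contains more than one point, so the distance from $\pi$ to the set of point masses is positive. This proves (b). ∎

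## E Proof of Theorem 5.4

We construct an approximate solution of the backward equation for the chain (4).

Choose $\chi\in\mathcal C_c^\infty(U)$ equal to one on $K$. Let $K'$ be the union of the forward orbit under $\phi$ of a compact neighborhood of $\operatorname{supp}\chi$ in $U$ and a box containing its image under $\Phi$. Then $K'$ is a compact subset of $U$, invariant under $\phi_t$ and $\Phi$. We apply Theorem 4.1 on this box.

All norms in this appendix are taken over $K'$. Write $\|F\|_{\mathcal C^m}$ for the usual norm, and $|F|_m$ for the same norm with $\sup|F|$ replaced by $\operatorname{osc}F$. Let $P_j$ be the transition operator of step $j$ of (4). For $F\in\mathcal C^\infty(U)$ and $j\le l$, define

$$\Pi F=F\circ\Phi,\qquad\Pi^\perp F=F-F\circ\Phi,$$

$$S_{j,l}F=(Q_{\tau_l-\tau_j}F)\circ\Phi+(\Pi^\perp F)\circ\phi_{t_l-t_j},\qquad\Delta_jF=\chi\cdot(P_jF-S_{j,j+1}F).$$

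The operators $S_{j,l}$ commute with $\Pi$ and satisfy $S_{i,j}S_{j,l}=S_{i,l}$ and $S_{j,j}=\mathrm{Id}$.

**Lemma E.1.** *There is $c_1>0$ such that, for all $m\ge1$,*

$$|S_{j,l}\Pi F|_m\le C_me^{-c_0(\tau_l-\tau_j)}|\Pi F|_m,\qquad\|S_{j,l}\Pi^\perp F\|_{\mathcal C^m}\le C_me^{-c_1(t_l-t_j)}|F|_{m+1},\tag{15}$$

$$\|\Delta_jF\|_{\mathcal C^m}\le C_mh_j^2|F|_{m+4},\qquad\|\Pi\Delta_j\Pi F\|_{\mathcal C^m}\le C_mh_j^3|\Pi F|_{m+4}.\tag{16}$$

*Proof.* The first bound in (15) is Theorem 4.1.

For the second, work near a point $y\in\Gamma$ in coordinates $(\alpha,n)$. Here $\alpha$ is a local coordinate of $\Phi(x)$, and $n$ is the projection of $x-\Phi(x)$ onto the normal space at $y$. The flow reads $\dot\alpha=0$, $\dot n=X(\alpha,n)$, with $X(\alpha,0)=0$. At $y$, the matrix $\partial_nX$ is the restriction of $-\nabla^2L(y)$ to the normal space. So on a small product neighborhood its symmetric part is at most $-2c_1$, for some $c_1>0$. This neighborhood is invariant, and $n_t=O(e^{-2c_1t})$ in it.

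Each derivative of $n_t$ in the initial point solves a linear equation with matrix $\partial_nX$. Every forcing term is bounded by a multiple of $|n_t|$ or contains a lower derivative of $n_t$. By induction, all these derivatives are $O(e^{-c_1t})$.

Every point of $K'$ has a neighborhood that flows into such a chart in finite time. By compactness, $\phi_t$ is bounded in $\mathcal C^m$ and $\|\nabla L\circ\phi_t\|_{\mathcal C^m}\le C_me^{-c_1t}$, with a single $c_1$ for all $m$. The second bound now follows from

$$F\circ\phi_t-F\circ\Phi=\int_t^\infty(\partial F\,\nabla L)\circ\phi_r\,\mathrm dr .$$

For (16), write $h=h_j$. Taylor's formula gives, in $\mathcal C^m$ on $\operatorname{supp}\chi$,

$$P_jF=F-h\,\partial F\nabla L+\tfrac12h^2\big(-\partial F[x]+\partial^2F[\Sigma+\nabla L\nabla L^\top]\big)+O(h^3|F|_{m+3}).$$

Similarly $S_{j,j+1}F=F-h\,\partial F\nabla L+O(h^2|F|_{m+2})$. This proves the first bound.

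If $F=\Pi F$, then by (5) the expansion of $P_jF$ reduces on $\Gamma$ to $F+h^2\mathcal LF+O(h^3|F|_{m+3})$. On $\Gamma$ we also have $S_{j,j+1}F=Q_{h^2}F=F+h^2\mathcal LF+O(h^4|F|_{m+4})$. This proves the second bound. ∎

*Proof of Theorem 5.4.* Extend $F$ by $F(x)=F(\bar x)$. The constants $C$ may now depend on $F$ and $N$. For $j\le k$, define

$$w_j^0=S_{j,k}F,\qquad w_j^{n+1}=\sum_{l=j}^{k-1}S_{j,l}\Delta_lw_{l+1}^n,\qquad w_j=\sum_{n=0}^{2N}w_j^n.$$

Then $w_k=F$ and $w_j^{n+1}=S_{j,j+1}w_{j+1}^{n+1}+\Delta_jw_{j+1}^n$. Since $P_j=S_{j,j+1}+\Delta_j$ on $K$, the sum telescopes:

$$P_jw_{j+1}-w_j=\Delta_jw_{j+1}^{2N}\qquad\text{on }K.\tag{17}$$

Let $c=\frac12\min(c_0,c_1)$ and $\mathcal E_j=e^{-c(\tau_k-\tau_j)}$. Comparison with integrals, using $\tau_l-\tau_j\le t_l-t_j$, gives

$$\sum_{l=j}^{k-1}h_l^2e^{-c_0(\tau_l-\tau_j)}\mathcal E_{l+1}\le C\mathcal E_j,\qquad\sum_{l=j}^{k-1}h_l^2e^{-c_1(t_l-t_j)}\mathcal E_{l+1}\le C\varepsilon\mathcal E_j,\qquad\sum_{l<k}h_l^2\mathcal E_{l+1}\le C.\tag{18}$$

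Say that $w^n$ has *type* $(\alpha,\alpha')$ if, for all $m$ and $j$,

$$|\Pi w_j^n|_m\le C_{m,n}\,\alpha\,\mathcal E_j,\qquad|\Pi^\perp w_j^n|_m\le C_{m,n}\,\alpha'\mathcal E_j,$$

with constants independent of $k$ and of the schedule. In that case (16) gives

$$\|\Pi\Delta_lw_{l+1}^n\|_{\mathcal C^m}\le Ch_l^2(\varepsilon\alpha+\alpha')\mathcal E_{l+1},\qquad\|\Delta_lw_{l+1}^n\|_{\mathcal C^m}\le Ch_l^2(\alpha+\alpha')\mathcal E_{l+1}.$$

By (15) and (18), $w^{n+1}$ then has type $(\varepsilon\alpha+\alpha',\ \varepsilon(\alpha+\alpha'))$. Since $Q_t$ contracts the supremum norm, we also get

$$\sup|w_j^{n+1}|\le C(\varepsilon\alpha+\alpha').\tag{19}$$

By (15), $w^0$ has type $(1,1)$. Hence $w^{2n}$ has type $(\varepsilon^n,\varepsilon^n)$, and $w^{2n+1}$ has type $(\varepsilon^n,\varepsilon^{n+1})$.

The right side of (17) is thus $O(h_j^2\varepsilon^N\mathcal E_{j+1})$, and the $w_j$ are uniformly bounded on $K'$. Sum (17) along the chain stopped at $\nu$, which stays in $K'$. With (18) and Lemma C.2, we obtain

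$$|\mathbb E_xF(\bar x_k)-w_0(x)|\le C(\varepsilon^N+p_k)\qquad(x\in K_0).\tag{20}$$

The types also give $\operatorname{osc}w_0\le C\mathcal E_0$. This proves the second claim.

For the first claim take $N=1$. By (15), $|\Pi^\perp w_j^0|_m\le C_me^{-c_1(t_k-t_j)}$. Therefore

$$\sup|\Pi w_0^1|\le C\sum_{l<k}\big(h_l^3\mathcal E_{l+1}+h_l^2e^{-c_1(t_k-t_{l+1})}\big)\le C\varepsilon .$$

The function $\Pi^\perp w_0^1$ vanishes on $\Gamma$ and has oscillation $O(\varepsilon)$. By (19), $\sup|w_0^2|\le C\varepsilon$. Finally, $w_0^0(x)=\pi(F)+O(\mathcal E_0)$ by (15) and the invariance of $\pi_*$. Substituting these estimates in (20) proves the first claim. ∎

## F Auxiliary Results

We use the following published results.

* **Flows and Malliavin calculus** [18, Chapters 1 and 2]. For an SDE with compactly supported $\mathcal C^1$ coefficients, $Y_t$, $J_t$ and $J_t^{-1}$ have all moments. They depend continuously on the initial point in every $L^p$, uniformly over bounded times. One has $\mathcal D_vY_T=Av$. For elementary $v$ and Malliavin differentiable $X$, one has $\mathbb E\,\mathcal D_vX=\mathbb E[X\delta(v)]$, where the divergence $\delta(v)$ has all moments. If the coefficients are smooth, all derivatives of the flow in the initial point and in the noise have all moments, locally uniformly in the initial point and in time.

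* **Chow's theorem** [19]. Suppose that $\mathcal C^{s+1}$ vector fields on a connected manifold, together with their brackets of length at most $s$, span every tangent space. Then any two points are joined by finitely many integral curves of these fields, run forward or backward.

* **The support theorem** [20]. If $f\in\mathcal C_b^2$ and $b\in\mathcal C_b^1$, every solution of $\dot\psi=f_0(\psi)+f(\psi)v$ with piecewise constant $v$ lies in the support of the law of the diffusion started at $\psi(0)$.

* **Wasserstein central limit theorem** [16, Theorem 11 with $m=2$]. Let $n>4$, and let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$ with $\sum_i\operatorname{Cov}X_i=nI$ and $\max_i\mathbb E|X_i|^4\le M$. Then the $\mathcal W_2$ distance from the law of $n^{-1/2}\sum_iX_i$ to $N(0,I)$ is at most $C(M,d)/\sqrt n$.

**Lemma F.1.** *Let $a_j\in(0,\varepsilon]$ be finitely many deterministic weights. The sum $S=\sum_ja_j\zeta_j$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that $\mathbb E|S-S'|^2\le C\varepsilon^2$.*

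*Proof.* Cut the indices at level $\varepsilon^2$, with weights $a_j^2$, into $n$ blocks. Put $V=\sum_ja_j^2$, so that $(n-1)\varepsilon^2\le V\le2n\varepsilon^2$. If $n\le4$, take $S'$ independent of $S$.

Otherwise let $X_i$ be $\sqrt{n/V}$ times the sum over the $i$-th block. Within a block, $\mathbb E|\sum a_j\zeta_j|^4\le C(\sum a_j^2)^2$. So the $X_i$ have bounded fourth moments. The central limit theorem above, applied in $\mathbb 1^\perp$, gives $\mathcal W_2(\mathrm{Law}(S),\mathrm{Law}(S'))\le C\sqrt{V/n}\le C\varepsilon$. ∎
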